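# THE BEST EXPONENT FOR ASCENT METHODS ON SMOOTH FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule is given for choosing the directions of an ascent method from the values and gradients at its iterates. On a $C^\infty$ function of a fixed number of variables, started in a compact level set and used with any line search satisfying Wolfe's conditions, it reaches a point with $|\nabla f|\le\eta$ within $\eta^{-1/3-o(1)}$ steps. In two or more variables, no rule can guarantee a smaller exponent for all such functions, starting points and line searches.

## 1. Introduction

An ascent method has two parts: a rule which picks a direction $y_n$ at the point $x_n$, and a line search which picks the next point $x_n+t_ny_n$. Wolfe [1] showed how little need be asked of the second part. As to the first, he considered steepest ascent a last resort, remarked that better directions could as yet be compared only by experiment, and asked for nontrivial properties of ascent paths. We take up the question these remarks leave open: if the line search is bound only by Wolfe's conditions, how much can be gained by the choice of direction?

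Let $N(\eta)$ be the first $n$ for which $|\nabla f(x_n)|\le\eta$. Our main result is that a single rule, using no derivatives beyond the first and no constants of the problem, gives

$$N(\eta)\le\eta^{-1/3-o(1)}$$

for every $C^\infty$ function on $\mathbb R^d$, uniformly over the starting points in a compact level set. Neither concavity nor any nondegeneracy is assumed. The term $o(1)$ depends on the function and on $d$. For $d\ge2$ the exponent is best possible in this uniform sense. Steepest ascent with exact searches can need $\eta^{-1+o(1)}$ steps under the same hypotheses.

The usual bound for Wolfe's steps is $O(\eta^{-2})$; see [2], [3] on its sharpness for steepest ascent. With more smoothness, accelerated gradient methods attain the exponents $7/4$ and $5/3$ [4], and methods using $p$ derivatives attain $(p+1)/p$ [5]. These bounds are independent of the dimension, and as such they are sharp [6], [7]. Better bounds in low dimension have been obtained by sampling $f$ away from any ascent path [8], [9]. Davis, Drusvyatskiy and Jiang [10] obtain nearly linear local convergence under fourth-order growth, with steps that need not improve $f$. We know of no published bound with exponent below 1 for a line search method on the whole class considered here.

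The ingredients of our rule are old. Extrapolation along a chord is the ravine step of Gelfand and Tsetlin [11] and the pattern move of Hooke and Jeeves [12], and searches in parallel subspaces were used by Powell [13]. We add a test which selects the chord, and a proof that the test is passed often on every $C^4$ function. That proof uses a decomposition theorem of Kurdyka [14], [15], and the final count uses Yomdin's quantitative Sard theorem [16]. The lower bound is the elementary half of the result. It is in the spirit of Jarre's count of the segments of a descent path in a curved valley [17].

The conditions on the steps are stated in § 2 and the rule in § 3. The central estimate is proved in § 4 and turned into rates in § 5. Section 6 gives the examples which limit those rates, and § 7 lists some limitations and open questions.

## 2. Some preliminaries

Throughout, $f$ is of class $C^4$ on $\mathbb R^d$, the level set $K=\{x:f(x)\ge f_0\}$ is compact, and $x_0\in K$. Derivatives will be estimated on a fixed ball containing every point within distance 1 of $K$. We write $|z|$ for the Euclidean norm, $|z|_\infty$ for the maximum norm, and $z^i$ for the coordinates of $z$.

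An ascent sequence has the form $x_{n+1}=x_n+t_ny_n$, with $t_n>0$, $|y_n|=1$, and

$$D_n=y_n\cdot\nabla f(x_n)>0.$$

The *gain* of the step is $\Delta f_n=f(x_{n+1})-f(x_n)$. Fix $\varepsilon$ with $0<\varepsilon\le\frac12$, and consider three properties of a step:

(A) $\Delta f_n\ge\varepsilon t_nD_n$;

(B) $y_n\cdot\nabla f(x)\le(1-\varepsilon)D_n$ for some $x\in[x_n,x_{n+1}]$;

(M) $f$ is nondecreasing from $x_n$ to $x_{n+1}$.

The first two are Wolfe's conditions (iii) and (iv).

**DEFINITION.** A step is *admissible* if it satisfies (B) and at least one of (A) and (M).

The weak and strong Wolfe conditions in their modern form imply (A) and (B) for a suitable $\varepsilon$. Curry's step [18], which stops at the first zero of the directional derivative, satisfies (B) and (M). The step which stops when that derivative first falls to $(1-\varepsilon)D_n$ has all three properties, and it exists because $K$ is compact.

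The letters $c,C$ denote positive constants, which may change from line to line. They may depend on $f,K,d,\varepsilon$, but not on $x_0$, on $\eta$, or on the choice among admissible steps.

**LEMMA 1.** *There is a constant $\beta$, $0<\beta\le\varepsilon$, such that every admissible step satisfies*

$$\Delta f_n\ge\beta D_n\min\{t_n,D_n^{1/3}\}\qquad\text{and}\qquad\Delta f_n\ge\beta D_n^2.$$

*Proof.* Under (A) the first inequality is immediate. Under (M), the function $\varphi(t)=f(x_n+ty_n)-f(x_n)$ lies between $0$ and $\Delta f_n$ on $[0,t_n]$. For $0<u\le t_n$, its cubic Taylor polynomial at $0$ is therefore bounded in absolute value by $\Delta f_n+Cu^4$ on $[0,u]$. Rescaling to $[0,1]$ and using the equivalence of norms on cubics, we get

$$D_nu\le C_1(\Delta f_n+u^4).$$

The choice $u=\min\{t_n,(D_n/2C_1)^{1/3}\}$ gives $\Delta f_n\ge D_nu/2C_1$, which is the first inequality.

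Since the second derivatives are bounded, (B) implies $t_n\ge cD_n$. Since $D_n$ is bounded, $D_n^{1/3}\ge cD_n$. The second inequality follows after decreasing $\beta$. ∎

We shall need one fact from real algebraic geometry.

**LEMMA 2** (Kurdyka). *For each $m$ there is a number $C(m)$ with the following property. Let $S\subset\mathbb R^j$, $j\le m$, be defined by at most $m$ polynomial inequalities of degree at most $m$. Then $S$ is the union of at most $C(m)$ pieces, such that any two points $x,x'$ of one piece are joined by a path in $S$ of length at most $C(m)|x-x'|$.*

The decomposition is due to Kurdyka [14]. Its version for families, given by Kurdyka and Parusiński [15], yields the statement above when the coefficients of the polynomials are taken as parameters. It is essential for us that $C(m)$ does not depend on these coefficients.

## 3. The ravine sequence

The steps are grouped into *rounds*. If a round is to begin at a stationary point, the sequence terminates. Otherwise, with $\bar x$ its first point, put

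$$\tau=\min\{\tfrac12|\nabla f(\bar x)|_\infty,\tfrac13\},\qquad L=\log(1/\tau),\qquad\theta=\exp(-\sqrt L).$$

Thus $L>1$ and $\theta<\frac12$. The round ends as soon as it reaches a point with $|\nabla f|_\infty\le\tau$ or has taken $\lceil\exp(L^{2/3})\rceil$ steps. In the latter event it is called *full*. The next round begins at the point reached.

Let $x_n$ be a point of the round from which a step is to be taken. The *rank* of the point, and of its step, is the least $j$ for which $|\partial_jf(x_n)|>\tau$.

**DEFINITION.** Let $x_n$ have rank $j$, let $x_k$ be an earlier point of the same round, and put

$$z=x_n-x_k,\qquad M=f(x_n)-f(x_k).$$

We call $x_k$ an *anchor* for $x_n$ if $z^i=0$ for all $i>j$ and

$$|z\cdot\nabla f(x_k)-M|\le\theta M,\qquad|z\cdot\nabla f(x_n)-M|\le\theta M,\qquad|z|^4\le\theta M.\tag{1}$$

The rule for the direction is as follows.

(a) If $x_n$ has an anchor, take the earliest one and put $y_n=z/|z|$. This is a *ravine step*.

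(b) Otherwise let $y_n$ be the $j$th coordinate vector, with the sign of $\partial_jf(x_n)$. This is a *coordinate step*.

A sequence formed in this way, with arbitrary admissible step lengths, will be called a *ravine sequence*. Every step has positive gain, so $M>0$, and both cases give $D_n>0$. A step of rank $j$ changes only the first $j$ coordinates. The first step of each round is a coordinate step.

The reason for the test (1) is that a cubic is determined by its values and slopes at two points. If the test is passed, $f$ must be nearly linear along the chord and for a long way beyond it, and no admissible line search can stop early.

**LEMMA 3.** *For a ravine step with $\tau$ sufficiently small,*

$$D_n\ge\frac{M}{2|z|}\qquad\text{and}\qquad t_n\ge c\,\theta^{-1/3}|z|.$$

*Proof.* The first inequality follows from (1), for any $\tau$. For $0\le u\le1+t_n/|z|$, put

$$\psi(u)=f(x_k+uz)-f(x_k)-Mu.$$

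Then $\psi(0)=\psi(1)=0$, and (1) gives

$$|\psi'(0)|\le\theta M,\qquad|\psi'(1)|\le\theta M,\qquad|\psi''''|\le C|z|^4\le C\theta M.$$

The cubic Taylor polynomial of $\psi$ at $0$ therefore has values and slopes of size at most $C\theta M$ at $0$ and at $1$. Its coefficients obey a bound of the same form, so

$$|\psi'(u)|\le C\theta Mu^3\qquad(u\ge1).$$

By (B), there is $u\in[1,1+t_n/|z|]$ for which

$$\psi'(1)-\psi'(u)\ge\varepsilon\,z\cdot\nabla f(x_n)\ge\varepsilon M/2.$$

Hence $u^3\ge c/\theta$. Since $t_n\ge(u-1)|z|$, the second inequality holds when $\theta$ is small. ∎

A ravine step may have a smaller mean slope than its chord, and such losses accumulate when chords are built from earlier ravine steps. The next lemma limits the total loss. Put

$$s=\tau(\beta/2)^{9\sqrt L+2}.\tag{2}$$

**LEMMA 4.** *Let $\tau$ be sufficiently small, and suppose that the total gain of the round is less than $\beta s^{4/3}$. Then every step of the round satisfies*

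$$\Delta f_n\ge st_n\qquad\text{and}\qquad\Delta f_n\ge\beta\tau^2,$$

*and every ravine step satisfies $\Delta f_n\ge M$.*

*Proof.* Assign a *generation* to each step. A coordinate step has generation $0$. A ravine step from $x_n$ using the anchor $x_k$ has generation one more than the largest generation of the steps $k,\dots,n-1$. We show by induction on $n$ that a step of generation $g$ satisfies

$$D_n\ge\tau(\beta/2)^g,\qquad\Delta f_n\ge\beta t_nD_n,\qquad\Delta f_n\ge\beta\tau^2\theta^{-g/4}.\tag{3}$$

Since $f$ is bounded on $K$, the third inequality implies $g\sqrt L/4\le2L+C$, and hence $g\le9\sqrt L$ for small $\tau$. So if (3) holds for all earlier steps of the round, the present step has $g\le9\sqrt L+1$.

The first inequality of (3) is clear for a coordinate step. For a ravine step, add the inequalities $\Delta f_i\ge\beta\tau(\beta/2)^{g-1}t_i$ for $k\le i<n$. This gives $M\ge\beta\tau(\beta/2)^{g-1}|z|$, and Lemma 3 gives the required bound on $D_n$.

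In particular $\beta D_n\ge s$. Thus $\Delta f_n<\beta s^{4/3}\le\beta D_n^{4/3}$, so the minimum in Lemma 1 must be $t_n$. This proves the second inequality.

For a coordinate step, the third inequality follows from Lemma 1. For a ravine step, the second inequality and Lemma 3 give

$$\Delta f_n\ge c\,\theta^{-1/3}M\ge\theta^{-1/4}M\tag{4}$$

when $\tau$ is small. Since $M$ includes the gain of a step of generation $g-1$, the induction is complete.

The assertions of the lemma follow from (3), (4) and $\beta D_n\ge s$. ∎

## 4. The gain theorem

A step of steepest ascent from a point with gradient of order $\tau$ is only guaranteed a gain of order $\tau^2$. A step of a method using third derivatives can do better, $\tau^{4/3}$ being the corresponding order [5]. We show that a full round, which has only $\tau^{-o(1)}$ steps, gains nearly as much.

The idea is to sort the points of the round into a small number of classes, in such a way that each point is an anchor for all later points of its class. Every return to a class then doubles the gain made since the first visit, so returns cannot be frequent.

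**THEOREM 1.** *Let $f$ be $C^4$ and let $K$ be a compact level set. There are constants $\tau_0>0$ and $C$ such that, in any ravine sequence starting in $K$, each full round with $\tau\le\tau_0$ has total gain at least*

$$\tau^{4/3}\exp(-C\sqrt L).$$

*Proof.* We take $\tau$ as small as necessary. With $s$ as in (2), put

$$\kappa=\theta^2s/\tau,\qquad R=\theta s^{1/3}.$$

Then $\kappa\le\theta^2$, $1/\kappa\le\exp(C\sqrt L)$, and $sR\ge\tau^{4/3}\exp(-C\sqrt L)$. We suppose that the round gains less than $sR$, and show that it is not full.

Since $sR=\theta s^{4/3}<\beta s^{4/3}$, Lemma 4 applies. Any two points $x_k,x_n$ of the round, $k<n$, therefore satisfy

$$|x_n-x_k|\le\frac{f(x_n)-f(x_k)}{s}\le R.\tag{5}$$

Let $P$ be the cubic Taylor polynomial of $f$ at the first point $\bar x$. For $|x-\bar x|\le R$ and all $i$,

$$|\partial_if(x)-\partial_iP(x)|\le CR^3=C\theta^3s\le\kappa\tau.\tag{6}$$

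Call a maximal string of consecutive steps of the round, all of rank at most $j$, a *$j$-run*. Fix one such run. Its points lie in an affine subspace $V$ parallel to the first $j$ coordinate axes. We shall bound the number of its steps of rank exactly $j$.

*The classes.* Let $x_n$ be the starting point of such a step. Then $|\partial_if(x_n)|\le\tau$ for $i<j$, and $\tau<|\partial_jf(x_n)|\le C$. Give $x_n$ a label $a\in\mathbb R^d$ as follows. For $i<j$, obtain $a^i$ by rounding $\partial_if(x_n)$ toward zero to a multiple of $\kappa\tau$. Obtain $a^j$ by rounding $\partial_jf(x_n)$ toward zero to one of the numbers $\pm\tau(1+\kappa)^m$, $m=0,1,\dots$. Put $a^i=0$ for $i>j$. There are at most $CL\kappa^{-j}$ labels.

For each label let $S_a$ be the set of $x\in V$ satisfying

$$|x-\bar x|\le R,\qquad|\partial_iP(x)-a^i|\le2\kappa\tau\quad(i<j),\qquad|\partial_jP(x)-a^j|\le2\kappa|a^j|.$$

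By (5) and (6), every point with label $a$ lies in $S_a$. On vectors $v$ parallel to $V$, introduce the norm

$$\|v\|_a=\tau\sum_{i<j}|v^i|+|a^j|\,|v^j|.$$

Again by (6),

$$|v\cdot\nabla f(x)-v\cdot a|\le3\kappa\|v\|_a\qquad(x\in S_a).\tag{7}$$

In the coordinates $\tau x^1,\dots,\tau x^{j-1},|a^j|x^j$ on $V$, this norm is the ordinary $\ell^1$ norm, and $S_a$ is defined by at most $2d+1$ inequalities of degree at most 2. Apply Lemma 2 in these coordinates. It divides $S_a$ into at most $C$ pieces, and any two points $x,x'$ of a piece are joined in $S_a$ by a path of $\|\cdot\|_a$-length at most $C\|x-x'\|_a$.

Assign each point with label $a$ to one piece of $S_a$ containing it. Points with the same label and the same piece form a *class*. There are at most $\exp(C\sqrt L)$ classes.

*Two points of one class.* Let $x_k,x_n$, $k<n$, belong to the same class, and put $z=x_n-x_k$ and $M=f(x_n)-f(x_k)$. Integrating (7) along the path between them gives

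$$|M-z\cdot a|\le C\kappa\|z\|_a.\tag{8}$$

Since $|a^i|\le\tau$ for $i<j$, it follows from (5) and (8) that

$$\|z\|_a\le|z\cdot a|+2\tau\sum_{i<j}|z^i|\le M+C\kappa\|z\|_a+2\sqrt d\,\tau M/s.$$

As $\kappa$ is small and $s\le\tau$, we obtain $\|z\|_a\le C\tau M/s$. Now (7) and (8) show, both for $x=x_k$ and for $x=x_n$, that

$$|z\cdot\nabla f(x)-M|\le C\kappa\tau M/s=C\theta^2M\le\theta M.$$

Also, by (5),

$$|z|^4\le R^3M/s=\theta^3M.$$

Finally, $z$ is parallel to $V$ and $x_n$ has rank $j$. Hence $x_k$ is an anchor for $x_n$.

*The size of a class.* Let $x_k$ be the first point of a class and $x_n$ any later one. By what has just been shown, step $n$ is a ravine step, and the anchor it uses is no later than $x_k$. Lemma 4 gives $\Delta f_n\ge f(x_n)-f(x_k)$, that is,

$$f(x_{n+1})-f(x_k)\ge2\,[f(x_n)-f(x_k)].$$

The quantity $f-f(x_k)$ is at least $\beta\tau^2$ at the second point of the class, and it at least doubles from each point of the class to the next. It remains below $sR<1$. A class therefore has at most $CL$ points. Consequently a $j$-run has at most $Q=\exp(C\sqrt L)$ steps of rank $j$.

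*The length of the round.* Let $n_j$ be the greatest length of a $j$-run, with $n_j=0$ if there is none; in particular $n_0=0$. Removing the steps of rank $j$ from a $j$-run leaves at most $Q+1$ runs of rank at most $j-1$. Thus

$$n_j+1\le(Q+1)(n_{j-1}+1).$$

The whole round is a $d$-run, so it has fewer than $(Q+1)^d\le\exp(C\sqrt L)$ steps. For small $\tau$ this is less than $\exp(L^{2/3})$, and the round is not full. ∎

## 5. Rates of approach to stationarity

Dividing the range of $f$ by the gain in Theorem 1 would give the exponent $4/3$. But a round with small $\tau$ begins where the gradient is small, and a smooth function takes few values at such points. For $0<\sigma\le1$ put

$$W(\sigma)=\{f(x):x\in K,\ |\nabla f(x)|\le\sigma\},$$

and let $H(\sigma)$ be the least number of intervals of length $\sigma^{4/3}$ which cover $W(\sigma)$. Since $f$ attains its maximum in $K$, we have $H(\sigma)\ge1$.

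**THEOREM 2.** *Let $f$ be $C^4$ and let $K$ be a compact level set. For $0<\eta\le\frac13$, every ravine sequence starting in $K$ satisfies*

$$N(\eta)\le\exp\!\big(C(\log1/\eta)^{2/3}\big)\max_{\eta\le\sigma\le1}H(\sigma).$$

*Proof.* Put $\ell=\log(1/\eta)$, and consider the rounds which begin at indices less than $N(\eta)$. Each has $\tau\ge\eta/(2\sqrt d)$, and hence at most $\exp(C\ell^{2/3})$ steps. After a round which is not full, $\tau$ is reduced at least by half. At most $C\ell$ of these rounds can therefore occur in succession, and it is enough to count the full ones.

We may suppose $\tau_0\le\frac13$. A round beginning where $|\nabla f|>\tau_0$ gains at least $\beta\tau^2\ge c$ in its first step, by Lemma 1. There are at most $C$ such rounds.

Each remaining round begins where $\sigma/2<|\nabla f|\le\sigma$, for one of the at most $C\ell$ numbers $\sigma=2^{-i}\tau_0>\eta$, $i\ge0$. For that round,

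$$\sigma/(4\sqrt d)\le\tau\le\sigma/2.$$

The initial values of $f$ in the full rounds belonging to one $\sigma$ all lie in $W(\sigma)$. Since $f(x_n)$ increases, Theorem 1 shows that any two of them differ by at least $\sigma^{4/3}\exp(-C\sqrt\ell)$. Their number is thus at most $H(\sigma)\,[1+\exp(C\sqrt\ell)]$. Summing over $\sigma$ proves the theorem. ∎

We write $N(\eta)\le\eta^{-\gamma-o(1)}$ to mean that, for each $\delta>0$, there is $C_\delta$ with $N(\eta)\le C_\delta\eta^{-\gamma-\delta}$ for all $\eta\le\frac13$, all $x_0\in K$ and all admissible step lengths. We can now state the main result.

**THEOREM 3.** *Let $f$ be $C^4$ on $\mathbb R^d$, let $K$ be a compact level set, and consider the ravine sequences starting in $K$.*

(a) *If $f$ is $C^\infty$, then $N(\eta)\le\eta^{-1/3-o(1)}$.*

(b) *If $f$ is $C^{p+1}$, with $p\ge3$, then $N(\eta)\le\eta^{-\gamma-o(1)}$, where*

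$$\gamma=\tfrac13+\min\{1,(d-1)/p\}.$$

(c) *Suppose that, for some finite set $F\subset\mathbb R$ and some $0<\alpha\le1$,*

$$|\nabla f(x)|\ge c\,\operatorname{dist}(f(x),F)^\alpha\qquad(x\in K).\tag{9}$$

*Then $N(\eta)\le\eta^{-\gamma-o(1)}$, where $\gamma=\max\{0,\frac43-\frac1\alpha\}$.*

*Proof.* For (b) we need Yomdin's estimate of $W(\sigma)$ [16], which can be recovered from Lemma 2. Put $w=\sigma^{1/p}$, and cover $K$ by at most $Cw^{-d}$ cubes of side $w$. On each cube, the Taylor polynomial $P$ of degree $p$ at the center satisfies $|\nabla f-\nabla P|\le C_1\sigma$. The points of the cube with $|\nabla f|\le\sigma$ lie in the subset defined by

$$|\nabla P|^2\le(C_1+1)^2\sigma^2,$$

and on that subset $|\nabla f|\le(2C_1+1)\sigma$. Lemma 2 divides the subset into at most $C$ pieces, on each of which $f$ varies by at most $C\sigma w$.

Thus $W(\sigma)$ is covered by $Cw^{-d}$ intervals of length $\sigma w$. Since $p\ge3$, we have $\sigma w\ge\sigma^{4/3}$, and so

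$$H(\sigma)\le Cw^{-d}\,\frac{\sigma w}{\sigma^{4/3}}=C\sigma^{-1/3-(d-1)/p}.$$

Also $H(\sigma)\le C\sigma^{-4/3}$, because $f$ is bounded on $K$. Theorem 2 now gives (b). The method does not depend on $p$, so (a) follows by taking $p$ large.

Under (9), the set $W(\sigma)$ lies within distance $C\sigma^{1/\alpha}$ of $F$. Hence $H(\sigma)\le C(1+\sigma^{1/\alpha-4/3})$, which gives (c). ∎

By Łojasiewicz's gradient inequality [19] and compactness, every real analytic $f$ satisfies (9) for some $\alpha<1$. When $\alpha\le\frac34$, the number of steps grows more slowly than any power of $1/\eta$.

No large cost need be hidden in the line search. Suppose $\varepsilon<\frac12$, and bisect an interval of step lengths, initially $[0,1+\operatorname{diam}K]$. Keep a left end at which (A) holds and the slope exceeds $(1-\varepsilon)D_n$, and a right end at which (A) fails. A midpoint of neither kind satisfies (A) and (B). The mean slope on the interval is less than $\varepsilon D_n$, so its length cannot fall below $cD_n$.

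Moreover, when all steps satisfy (A), the proof of (3) needs no hypothesis on the gain, and gives $D_n\ge s$ for small $\tau$. The other rounds have boundedly many steps, so the argument for the first inequality of (3) gives $D_n\ge c$. Each search before $N(\eta)$ then takes $O(\log1/\eta)$ evaluations of $f$ and $\nabla f$. With this search, Theorem 3 bounds the total number of evaluations as well.

## 6. Some slow ascent paths

The lower bounds come from a parabolic ridge like Rosenbrock's [20]. Let $d\ge2$, write a point as $(u,v,w)$ with $u,v\in\mathbb R$ and $w\in\mathbb R^{d-2}$, and put

$$f(u,v,w)=h(u)-(v-u^2)^2-|w|^2,\tag{10}$$

where $h$ is $C^4$ and strictly increasing for $u\le0$.

**LEMMA 5.** *Let $-\frac12\le u_0<u_1\le0$, and suppose $2\eta\le h'\le b$ on $[u_0,u_1]$. Every ascent sequence for (10) which starts at $(u_0,u_0^2,0)$ and whose steps satisfy (M) has*

$$N(\eta)\ge\frac{u_1-u_0}{12\,b^{1/3}},$$

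*whatever its directions.*

*Proof.* On the ascent path $h(u)\ge f\ge h(u_0)$, so $u\ge u_0$. The identity $\partial_uf+2u\,\partial_vf=h'(u)$ shows that $|\nabla f|\ge h'(u)/\sqrt2>\eta$ when $u_0\le u\le u_1$. If $N(\eta)$ is finite, the path must therefore reach $u=u_1$ within $N(\eta)$ steps. Cut it off at the first such point, and put $X=u_1-u_0$. The total gain up to that point is at most $bX$.

Consider a segment on which $u$ changes by $\lambda$ in absolute value, and parametrize it by $[0,1]$. Along it, $f-h(u)$ is a polynomial of degree at most four whose fourth-degree coefficient is $-\lambda^4$. By Chebyshev's theorem, its maximum and minimum differ by at least $\lambda^4/64$. Since $f$ is monotone on the segment, the gain is at least

$$\lambda^4/64-b\lambda.$$

If $\lambda\ge6b^{1/3}$, this is at least $2b\lambda$. The values of $\lambda$ for all such segments thus add up to at most $X/2$. The other segments must supply at least $X/2$, and there are at least $X/(12b^{1/3})$ of them. ∎

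In the examples $\eta$ is small and $\ell=\log(1/\eta)$.

**EXAMPLE 1.** In (10) take $h(u)=-\exp(-1/|u|)$, with $h(0)=0$. Then $f$ is $C^\infty$, and $K=\{f\ge-e^{-2}\}$ is compact. Put $u_0=-1/\ell$ and $u_1=-1/(\ell+1)$. Between these points,

$$\eta\ell^2/e\le h'(u)\le\eta(\ell+1)^2.$$

Lemma 5 gives $N(\eta)\ge c\,\eta^{-1/3}\ell^{-8/3}$.

**EXAMPLE 2.** In (10) take $h(u)=-|u|^m$, with real $m>4$, and let $K=\{f\ge-2^{-m}\}$. On $K$,

$$|\nabla f|\ge c\,(|u|^{m-1}+|v-u^2|+|w|),$$

so (9) holds with $F=\{0\}$ and $\alpha=1-1/m$. Put $u_1=-\eta^{1/(m-1)}$ and $u_0=2u_1$. Then $m\eta\le h'\le m2^{m-1}\eta$ on $[u_0,u_1]$, and Lemma 5 gives

$$N(\eta)\ge c\,\eta^{1/(m-1)-1/3}=c\,\eta^{-(4/3-1/\alpha)}.$$

As noted in § 2, in any direction of ascent the line search is free to return a step satisfying (A), (B) and (M) together. Curry's step also satisfies (M). The two examples therefore prove the following.

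**THEOREM 4.** *Let $d\ge2$, and consider bounds on $N(\eta)$ which are uniform over the starting points in a compact level set and over all steps satisfying (A) and (B). No rule for choosing directions, even with complete knowledge of $f$, attains an exponent below $\frac13$ for all $C^\infty$ functions. For $\frac34<\alpha<1$, none attains an exponent below $\frac43-\frac1\alpha$ for all $C^4$ functions satisfying (9). The same statements hold if the line search is Curry's.*

The exponents of Theorem 3(a), and of Theorem 3(c) in this range of $\alpha$, are thus exact. The last example shows how far steepest ascent falls short of them.

**EXAMPLE 3.** Let $f(u,v)=h(u)-v^2/2$, with $h,u_0,u_1$ as in Example 1. Start steepest ascent with Curry's steps at $(u_0,h'(u_0))$, which lies in the compact set $\{f\ge-e^{-2}\}$.

Suppose that the present point has $u_0\le u\le u_1$ and $|v|=h'(u)=g$. The search runs through the points $(u+\lambda g,(1-\lambda)v)$, and the derivative of $f$ with respect to $\lambda$ is

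$$g\,[h'(u+\lambda g)+(1-\lambda)g].$$

Here $u+2g<0$, and $h'$ is positive and decreasing on $[-\frac12,0)$. The first zero therefore has $1<\lambda<2$, and at that zero $|v|=h'(u)$ holds again. Each step increases $u$ by at most $2\eta(\ell+1)^2$, so that

$$N(\eta)\ge c\,\eta^{-1}\ell^{-4}.$$

## 7. Problems and cautions

Several questions remain.

(i) Cauchy's step, to the absolute maximum on the ray, may cross a dip and fail both (A) and (M). Neither our upper bound nor our lower bound covers it. What is the best exponent for that line search?

(ii) The starting points in § 6 depend on $\eta$, as a worst-case bound permits. Can a better asymptotic rate be guaranteed when $f$ and $x_0$ are both held fixed?

(iii) What is the best exponent under finite smoothness? We do not claim that Theorem 3(b) is sharp.

(iv) Does any of the usual variable metric methods satisfy Theorem 3(a)?

The results concern exponents in fixed dimension. The constants in the proof grow very rapidly with $d$, and the term $o(1)$ tends to zero slowly. We have bounded only the first time at which the gradient is small, and the point then reached need not be near a relative maximum. The lower bound also applies only to ascent paths: a procedure free to sample a known box containing $K$ can interpolate the gradient of a $C^{p+1}$ function to accuracy $\eta$ from $O(\eta^{-d/p})$ samples.

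Finally, the ravine sequence has not been tried numerically, and its parameters were chosen for the proof. It establishes how much the choice of direction can achieve under Wolfe's conditions. Whether a practical method can achieve as much is the substance of question (iv).
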